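# Tight Bounds on the Stability of Cooperative Reliability Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reliability extension of a cooperative game, agents fail independently and a coalition is worth the expected value of its survivors. The extension is known to have a non-empty core when the base game is convex or, more generally, totally balanced. We prove a stability guarantee for every monotone base game. If the survivors of the grand coalition produce nothing with probability $q\in(0,1)$, then all coalitions can be satisfied with a budget of $\ln(1/q)/(1-q)$ times the grand coalition's value, whatever the number of agents. This follows from a finer bound, which is tight and contains the known results. For simple games and fixed rational $q$, we attain the factor up to $1+\epsilon$ in randomized polynomial time, and show that approximating the optimal budget within any smaller constant is NP-hard. We also characterize the simple games that have a non-empty core for some positive survival probabilities, and show that every superadditive game has this property.

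## 1 Introduction

Suppose that a client pays one dollar whenever a message crosses a network, and that each link has a different owner and may fail. The owners would like to divide the expected revenue so that no group of them could earn more by serving the client alone. This is impossible already for two parallel links. Without failures, a network with $k$ disjoint routes earns one dollar, yet it takes $k$ dollars to satisfy all groups. How large can this gap be when the links are unreliable? When do failures close it altogether?

Bachrach, Meir, Feldman and Tennenholtz [3] introduced the *reliability extension* to study such settings. Their stability theorem [3, Theorem 3] says that every extension of a convex game has a non-empty core. Bachrach, Kash and Shah [2] extended it to totally balanced games, and showed that approximate total balancedness is preserved too. These results pass on stability that the base game already has. We ask how much stability is created by the failures themselves.

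**Our contribution** Let $q<1$ be the probability that the surviving agents produce nothing. We measure the distance of a monotone base game from total balancedness by its *redundancy*. It is 1 for totally balanced games, equals the size of a minimum cut for networks, and is at most the number of agents for every monotone game. Our main result (Theorem 3) is that if the redundancy is at most $k$, then a budget of

$$\Gamma_k(q)=\frac{k\,(1-q^{1/k})}{1-q}$$

times the grand coalition's value suffices to satisfy every coalition. Equality is attained for every $q$ and every rational $k\ge1$.

Since $\Gamma_1=1$, this contains the core theorems of [3, 2]. For $k>1$, their averaging argument gives the factor $k$. Whenever $q>0$ our factor is strictly smaller, and it stays below $\ln(1/q)/(1-q)$ however large $k$ is. For example, any monotone system that produces nothing one percent of the time can be stabilized with less than 4.66 times its value.

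After the definitions in Section 2, Section 3 treats simple games, including a tight bound for the least core, and Section 4 treats all monotone games. Section 5 gives a sampling algorithm for simple games and a matching hardness result. Section 6 asks when suitably chosen survival probabilities make the core itself non-empty. Section 7 discusses related work.

## 2 Preliminaries

A game on the agents $N=[n]=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. All games in this paper are *monotone*: $S\subseteq T$ implies $v(S)\le v(T)$. A game is *superadditive* if $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S,T$. It is *simple* if its values lie in $\{0,1\}$ and $v(N)=1$. Coalitions of value 1 then *win* and the others *lose*. In a *network game* the agents are the edges of a directed graph that has an $s$–$t$ path, and a coalition wins if it contains such a path.

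**The core and the cost of stability** Write $p(S)=\sum_{i\in S}p_i$. A vector $p\ge0$ is an *imputation* if $p(N)=v(N)$, and is *stable* if $p(S)\ge v(S)$ for all $S$. The *core* consists of the stable imputations. Let

$$\tau(v)=\min\{p(N): p\text{ is stable for }v\}.$$

The core is non-empty exactly when $\tau(v)=v(N)$, and $\tau(v)-v(N)$ is the *cost of stability* [1]. Adding and scaling stable vectors shows that $\tau(v+cw)\le\tau(v)+c\,\tau(w)$ for $c\ge0$. In a network game, Menger's theorem shows that $\tau(v)$ is the size of a minimum $s$–$t$ cut, and that the indicator of such a cut is an optimal stable vector.

A game is *totally balanced* if its restriction to every subset of agents has a non-empty core. Convex (supermodular) games are totally balanced [14].

**The reliability extension** Given $\mathbf r\in[0,1]^n$, let $R$ be the random set that contains each agent $i$ independently with probability $r_i$.

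**Definition 1 ([3]).** *The reliability extension of $v$ is the game $v^{\mathbf r}(S)=E[v(S\cap R)]$.*

Throughout, $q=\Pr[v(R)=0]$, and $L=\ln(1/q)$ when $q>0$. We set $0\ln0=0$.

## 3 Simple Reliability Games

In this section $v$ is simple, so $v^{\mathbf r}(N)=1-q$. Imagine inspecting the agents in the order $1,\dots,n$ and updating the probability that the system loses. After $i$ inspections this probability is

$$Z_i=\Pr\big[R\text{ loses}\mid R\cap[i]\big].$$

Thus $Z_0=q$ and $Z_n\in\{0,1\}$. When $q>0$, we credit each agent with the information revealed by her inspection:

$$x_i=\frac{E[Z_i\ln Z_i]-E[Z_{i-1}\ln Z_{i-1}]}{q}.\tag{1}$$

The next proof is the chain rule argument behind Shearer's inequality [6], in its relative entropy form (see [9]).

**Lemma 1.** *If $q>0$, then $x\ge0$, $x(N)=L$, and*

$$v^{\mathbf r}(S)\le1-e^{-x(S)}\quad\text{for all }S\subseteq N.\tag{2}$$

*Proof.* The sum in $x(N)$ telescopes to $(0-q\ln q)/q=L$.

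Let $X_i$ be the indicator of $i\in R$. Let $P$ be the product law of $(X_1,\dots,X_n)$, and let $Q$ be $P$ conditioned on $R$ losing. Subscripts denote marginals, and $D$ denotes relative entropy. The density of $Q_{[i]}$ with respect to $P_{[i]}$ is $Z_i/q$, so

$$D(Q_{[i]}\|P_{[i]})=E[Z_i\ln Z_i]/q-\ln q .$$

By the chain rule,

$$x_i=E_Q\,D\big(Q(X_i\mid X_{[i-1]})\,\big\|\,P_i\big)\ge0 .$$

Fix $S$. Relative entropy is convex in its first argument, so conditioning only on $X_{S\cap[i-1]}$ cannot increase this expectation. Summing over $i\in S$ and applying the chain rule again,

$$x(S)\ge\sum_{i\in S}E_Q\,D\big(Q(X_i\mid X_{S\cap[i-1]})\,\big\|\,P_i\big)=D(Q_S\|P_S).$$

If $R$ loses, then so does $S\cap R$. Hence $Q_S$ is supported on an event of $P_S$-probability $1-v^{\mathbf r}(S)$. Jensen's inequality now gives $D(Q_S\|P_S)\ge-\ln(1-v^{\mathbf r}(S))$, which proves (2). □

Applying the lemma to each subgame gives an exact core statement after a change of scale.

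**Corollary 1.** *For every simple game $v$ and every $\mathbf r$ with $q>0$, the game $-\ln(1-v^{\mathbf r})$ is totally balanced.*

Since $1-e^{-h}\le h$, the vector $x$ is itself stable for $v^{\mathbf r}$. We obtain a cheaper vector by mixing it with a stable vector of the base game.

**Lemma 2.** *Let $x\ge0$ be any vector satisfying (2), and let $y$ be stable for $v$ with $y(N)=k$. Put $t=x(N)/k$. Then*

$$p=e^{-t}x+(1-e^{-t}-te^{-t})\,y$$

*is stable for $v^{\mathbf r}$, and $p(N)=k(1-e^{-t})$.*

*Proof.* Both coefficients are non-negative, since $e^t\ge1+t$. A losing coalition has value 0 in $v^{\mathbf r}$. For a winning coalition $S$, we bound the concave function $1-e^{-h}$ by its tangent at $t$:

$$v^{\mathbf r}(S)\le e^{-t}x(S)+(1-e^{-t}-te^{-t}).\tag{3}$$

This is at most $p(S)$ because $y(S)\ge1$. Substituting $x(N)=kt$ gives the total. □

The following games show that nothing is lost in these steps.

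**Example 1.** Fix integers $1\le j\le m$ and $q\in[0,1)$. Agents $a_1,\dots,a_m$ each survive with probability $1-q^{1/m}$, and agents $b_1,\dots,b_m$ always survive. A coalition wins if it has at least one $a$-agent and at least $j$ of the $b$-agents. The system loses with probability $q$.

Each of the $m$ cyclic intervals $I$ of length $j$ gives a winning coalition $S_I=\{a_i,b_i:i\in I\}$, with $v^{\mathbf r}(S_I)=1-q^{j/m}$. Every agent lies in $j$ of these coalitions, so every vector $p$ satisfies

$$\frac1m\sum_I p(S_I)=\frac jm\,p(N).\tag{4}$$

Hence $\tau(v)\ge m/j$ and $\tau(v^{\mathbf r})\ge\frac mj(1-q^{j/m})$. Paying $1/j$ to each $b$-agent shows that $\tau(v)=m/j$.

**Theorem 1 (Stable Budget of Simple Games).** *If $v$ is simple and $\tau(v)\le k$, then for every $\mathbf r$,*

$$\tau(v^{\mathbf r})\le k(1-q^{1/k}).$$

*For every rational $k\ge1$ and every $q\in[0,1)$, equality holds for some $v$ and $\mathbf r$ with $\tau(v)=k$.*

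*Proof.* Take $y$ stable for $v$ with $y(N)=k$. If $q=0$, use $y$ itself, since $v^{\mathbf r}\le v$. Otherwise apply Lemma 2 to the vector (1), for which $e^{-t}=q^{1/k}$. Example 1 with $m/j=k$ gives equality. □

When no subsidy is available, one looks instead for an imputation that minimizes the largest *excess* $v^{\mathbf r}(S)-p(S)$. This is the least core problem. Let $g(t)=1-q^t-t(1-q)$.

**Theorem 2 (Least Core of Simple Games).** *If $v$ is simple, $\tau(v)\le k$ and $0<q<1$, then $v^{\mathbf r}$ has an imputation under which every excess is at most*

$$\max_{1/k\le t\le1}g(t).$$

*For each $k$ and $q$ this bound is best possible. It never exceeds $L^2/8$.*

*Proof.* The function $g$ is concave, with $g(0)=g(1)=0$ and $g''\ge-L^2$ on $[0,1]$. Hence $0\le g(t)\le L^2t(1-t)/2\le L^2/8$ there.

If $g'(1/k)\ge0$, the maximum of $g$ on $[0,1]$ is attained in $[1/k,1]$. Take $p=(1-q)x/L$. By (2), the excess of $S$ is at most $g(x(S)/L)$.

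Otherwise $Lq^{1/k}<1-q$. With $y$ as in the previous proof, take the imputation

$$p=q^{1/k}x+\frac{1-q-Lq^{1/k}}{k}\,y .$$

Losing coalitions have excess at most 0. By (3) with $t=L/k$, winning coalitions have excess at most $1-q^{1/k}-(1-q)/k=g(1/k)$.

For the lower bound, use Example 1 with any rational $j/m\in[1/k,1]$. By (4), every imputation leaves some $S_I$ with excess at least $g(j/m)$. Continuity of $g$ completes the proof. □

## 4 General Reliability Games

Every monotone game is a finite non-negative combination of simple games, namely

$$v=\int_0^{v(N)}u_t\,dt,\qquad\text{where }u_t(S)=1\text{ if }v(S)>t\text{ and }u_t(S)=0\text{ otherwise}.\tag{5}$$

Other decompositions may be more economical, which leads to the following parameter.

**Definition 2 (Redundancy).** *For $k\ge1$, a game $v$ has redundancy at most $k$ if it is a finite sum $v=w+\sum_jc_ju_j$, where $w$ is totally balanced, each $c_j$ is positive, and each $u_j$ is a simple game with $\tau(u_j)\le k$.*

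Totally balanced games have redundancy 1. By (5), every monotone game has redundancy at most $n$. Redundancy at most $k$ implies $\tau(v)\le kv(N)$, so the redundancy of a simple game is exactly $\tau(v)$.

**Theorem 3 (Stability of the Reliability Extension).** *Let $v$ be a monotone game with redundancy at most $k$, and let $\mathbf r$ be a probability vector with $q<1$. Then*

$$\tau(v^{\mathbf r})\le\Gamma_k(q)\,v^{\mathbf r}(N).$$

*Equality is attained for every rational $k\ge1$ and every $q\in[0,1)$. In particular, for every monotone game and every $\mathbf r$ with $0<q<1$,*

$$\tau(v^{\mathbf r})\le\frac{\ln(1/q)}{1-q}\,v^{\mathbf r}(N),$$

*and this factor cannot be reduced for any such $q$.*

*Proof.* We have

$$\Gamma_k(q)=\frac1{1-q}\int_q^1s^{1/k-1}\,ds .$$

The integrand is non-increasing and lies between $1$ and $1/s$. So $\Gamma_k(q)$ is non-increasing in $q$ and is at least 1. For $q>0$ it is at most $L/(1-q)$, and it tends to this value as $k\to\infty$.

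Write $v=w+\sum_jc_ju_j$ as in Definition 2. For $w$ we use the averaging argument of [3, 2]. Let $p^T$ be a core vector of the restriction of $w$ to $T$, extended by zeros, and let $p=E[p^R]$. Then $p(S)=E[p^R(S\cap R)]\ge w^{\mathbf r}(S)$, with equality for $S=N$. Thus $\tau(w^{\mathbf r})=w^{\mathbf r}(N)$.

All terms of the decomposition are non-negative, so $q_j=\Pr[u_j(R)=0]\ge q$. If $q_j=1$, then $u_j^{\mathbf r}=0$. Otherwise Theorem 1 gives

$$\tau(u_j^{\mathbf r})\le\Gamma_k(q_j)\,u_j^{\mathbf r}(N)\le\Gamma_k(q)\,u_j^{\mathbf r}(N).$$

Since $v^{\mathbf r}=w^{\mathbf r}+\sum_jc_ju_j^{\mathbf r}$, adding these bounds proves the inequality. Both tightness claims follow from Example 1. □

Without failures, a simple game in which all winning coalitions intersect can require a budget of about $\sqrt n$ [1]. Frequent failures replace this by a small constant.

**Corollary 2.** *Let $v$ be a simple game in which every two winning coalitions intersect. If $r_i\le1/2$ for all $i$, then $\tau(v^{\mathbf r})\le(2\ln2)\,v^{\mathbf r}(N)$.*

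*Proof.* A set and its complement cannot both win, so a uniformly random set wins with probability at most $1/2$. By monotonicity $q\ge1/2$. The case $q=1$ is trivial, and otherwise $\ln(1/q)/(1-q)\le2\ln2$. □

We can also determine the worst case when the whole distribution of the realized value is given.

**Theorem 4.** *Let $v$ be monotone, let $F(t)=\Pr[v(R)\le t]$, and suppose $F(0)>0$. Then*

$$\tau(v^{\mathbf r})\le\int_0^\infty\ln\frac1{F(t)}\,dt .$$

*The right-hand side is the supremum of $\tau(v^{\mathbf r})$ over all monotone games and probability vectors, on any number of agents, with the same $F$.*

*Proof.* The game $u_t$ in (5) loses with probability $F(t)$. Lemma 1 gives $\tau(u_t^{\mathbf r})\le\ln(1/F(t))$, and integrating proves the bound.

For tightness, let $0=z_0<\dots<z_d$ be the support of the distribution, and put $\rho_j=F(z_{j-1})/F(z_j)$. For each $j\ge1$ create $m$ agents of weight $z_j$, each surviving with probability $1-\rho_j^{1/m}$. Let a coalition's value be its largest weight. Then $\Pr[v(R)\le z_j]=\prod_{l>j}\rho_l=F(z_j)$. The singleton constraints give $\tau(v^{\mathbf r})\ge\sum_jz_j\,m(1-\rho_j^{1/m})$. As $m\to\infty$, this tends to

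$$\sum_{j=1}^dz_j\ln\frac1{\rho_j}=\sum_{j=1}^d(z_j-z_{j-1})\ln\frac1{F(z_{j-1})},$$

which is the integral. □

## 5 Computing Stable Payoffs

We return to simple games, and assume $0<q<1$. Our aim is to find the payoffs of Section 3 using only queries to the base game. We count real arithmetic at unit cost. Put $V=1-q$ and $h_i=-E[Z_i\ln Z_i]/V$. Then

$$x_i=\frac Vq\,(h_{i-1}-h_i),\qquad h_n=0,\qquad h_0=\frac{qL}V\ge q .$$

The following experiment estimates $h_i$.

**Algorithm 1.** $Sample(i,T)$:

1. Draw $W$ from the law of $R$ conditioned on winning.
2. For $j=1,\dots,T$: draw a fresh copy $R'$ of $R$, and return $1/j$ if $(W\cap[i])\cup(R'\setminus[i])$ loses.
3. Return 0.

**Lemma 3.** *The output of Algorithm 1 lies in $[0,1]$, and its mean is within $1/T$ of $h_i$.*

*Proof.* The law of $W\cap[i]$ has density $(1-Z_i)/V$ with respect to that of $R\cap[i]$. Given this prefix, the first loss occurs in round $j$ with probability $(1-Z_i)^{j-1}Z_i$. Without truncation the mean would therefore be

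$$\frac1V\,E\Big[Z_i\sum_{j\ge1}\frac{(1-Z_i)^j}{j}\Big]=h_i ,$$

where prefixes with $Z_i=0$ contribute zero. Truncation changes the output by at most $1/T$. □

The full algorithm receives a lower bound $\gamma>0$ on $q$.

**Algorithm 2.** $StablePayoff(\epsilon,\delta,\gamma)$:

1. Compute $\theta$ such that $V/q\le\theta\le(1+\epsilon/3)V/q$ with probability at least $1-\delta/2$.
2. Set $\eta=\epsilon\gamma/(6n+6)$ and $T=\lceil4/\eta\rceil$.
3. For $i=0,\dots,n$, let $\hat h_i$ be the average of $\lceil2\eta^{-2}\ln(4(n+1)/\delta)\rceil$ independent runs of $Sample(i,T)$.
4. Return $\hat x$, where $\hat x_i=\theta\,(\hat h_{i-1}-\hat h_i+2\eta)$.

For networks we use a theorem of Feng, Fu and Guo [7, Theorem 1]: the probability that $s$ reaches $t$ in a directed graph, whose edges survive independently with rational probabilities in $(0,1]$, has a fully polynomial randomized approximation scheme.

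**Theorem 5.** *Let $v$ be a simple game given by an oracle, let $\epsilon,\delta\in(0,1)$, and suppose we are given $\gamma>0$ with $\gamma\le q\le1-\gamma$. In expected time polynomial in $n$, $1/\epsilon$, $1/\gamma$ and $\ln(1/\delta)$, one can find a vector that, with probability at least $1-\delta$, is stable for $v^{\mathbf r}$ and has total at most $(1+\epsilon)L$. If a stable vector $y$ of $v$ with $y(N)=k$ is also given, the total can be made at most $(1+\epsilon)k(1-q^{1/k})$.*

*For network games with rational $\mathbf r$, the latter guarantee holds with $k$ the size of a minimum cut, assuming only $q\ge\gamma$. The time is then polynomial in the input length, $1/\epsilon$, $1/\gamma$ and $\ln(1/\delta)$.*

*Proof.* For step 1 of Algorithm 2, estimate $q$ by sampling, to an additive error that is a small constant times $\epsilon\gamma$. This gives relative estimates of both $q$ and $V$, and we scale their ratio slightly upwards. We draw $W$ by rejection, using at most $1/\gamma$ trials in expectation.

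By Hoeffding's inequality [11] and a union bound, with probability at least $1-\delta/2$ every $\hat h_i$ is within $\eta/2$ of its mean. Lemma 3 then gives $|\hat h_i-h_i|\le\eta$. Assume this, and that step 1 succeeded. Then $\hat x\ge x$, so $\hat x$ satisfies (2) and is stable. Since $2(n+1)\eta=\epsilon\gamma/3\le\epsilon h_0/3$,

$$\hat x(N)\le\theta\,\big(h_0+2(n+1)\eta\big)\le(1+\epsilon/3)^2L\le(1+\epsilon)L .$$

Given $y$, apply Lemma 2 to $\hat x$. By concavity, the resulting total is at most

$$k(1-e^{-(1+\epsilon)L/k})\le(1+\epsilon)k(1-q^{1/k}).$$

For networks, let $y$ be the indicator of a minimum cut. The assumption $V\ge\gamma$ was used only to estimate $V$ and to draw $W$. The scheme of [7] estimates $V$. It also lets us draw $W$ edge by edge, following the usual reduction from sampling to counting [12].

Given connectivity and the earlier decisions, edge $i$ survives with probability $r_iV_1/(r_iV_1+(1-r_i)V_0)$. Here $V_1$ and $V_0$ are the connection probabilities when the earlier edges are fixed and edge $i$ is made certain or deleted, respectively. Estimate both with relative error and failure probability at most a small constant times $\eta/n$. The resulting law of $W$ is within total variation distance $\eta/4$ of the correct one. The bias of Algorithm 1 is then at most $1/T+\eta/4\le\eta/2$, so the analysis above still applies. □

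Since $\tau(v^{\mathbf r})\ge1-q$, Theorem 5 approximates the optimal budget within a factor of $(1+\epsilon)\ln(1/q)/(1-q)$. To show that this factor is optimal, we use a theorem of Guruswami and Lee [10]. For every $m\ge2$ and $\beta>0$, it is NP-hard to distinguish between the following cases for a hypergraph.

- (a) Its vertices can be partitioned into $m$ classes, each of which meets every hyperedge.
- (b) Every set containing at least a $\beta$ fraction of the vertices contains a hyperedge.

**Theorem 6.** *Fix a rational $q\in(0,1)$ and a constant $1\le\alpha<\ln(1/q)/(1-q)$. It is NP-hard to compute a number in $[\tau(v^{\mathbf r}),\alpha\tau(v^{\mathbf r})]$, even when $v$ is a simple game given by a monotone CNF formula and $\Pr[v(R)=0]=q$.*

*Proof.* Since $m(1-q^{1/m})\to L$, we can fix $m\ge 2$, $\beta\in(0,1)$ and rationals $q_1,\dots,q_m\in(0,1)$ with product $q$ such that

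$$\sum_j(1-q_j)>\alpha\,\frac{1-q}{1-\beta}.$$

Given a hypergraph, make each vertex an agent that always survives. Add agents $a_1,\dots,a_m$, where $a_j$ survives with probability $1-q_j$. A coalition wins if it meets every hyperedge and contains some $a_j$. This is a monotone CNF formula, and the system loses with probability $q$.

In case (a), adding $a_j$ to the $j$-th class gives $m$ disjoint coalitions with values $1-q_j$. Hence $\tau(v^{\mathbf r})\ge\sum_j(1-q_j)$.

In case (b), every winning coalition contains more than a $1-\beta$ fraction of the vertices, and has value at most $1-q$. Dividing $(1-q)/(1-\beta)$ equally among the vertices is therefore stable. An $\alpha$-approximation separates the two cases. □

## 6 The Core of Reliability Games

Setting some survival probabilities to 0 and the rest to 1 produces any subgame. So the core is non-empty for *all* $\mathbf r$ only if $v$ is totally balanced. We now show that much less is needed if we ask for *some* $\mathbf r$ under which every agent may survive. Both proofs add agents with successively smaller survival probabilities. The *slack* of a coalition $S$ under $p$ is $p(S)-v^{\mathbf r}(S)$.

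### 6.1 Simple games

Call a simple game *connected* if its minimal winning coalitions cannot be split into two non-empty families that have no agent in common. For a network, this is a condition on the simple $s$–$t$ paths and their edges.

**Theorem 7.** *If a simple game $v$ is connected, then $v^{\mathbf r}$ has a non-empty core for some $\mathbf r\in(0,1)^n$. Otherwise its core is empty for every $\mathbf r\in(0,1]^n$.*

*Proof.* Suppose $v$ is not connected, and let $A$ and $B$ be the unions of the two families. For positive $\mathbf r$, both $a=v^{\mathbf r}(A)$ and $b=v^{\mathbf r}(B)$ are positive. By independence,

$$v^{\mathbf r}(N)=a+b-ab<a+b\le\tau(v^{\mathbf r}).$$

Now let $v$ be connected. Agents outside all minimal winning coalitions affect no value, so we pay them zero and ignore them. We grow a set $U$, maintaining $\mathbf r\in(0,1)^U$ and a vector $p$ on $U$ such that $p(U)=v^{\mathbf r}(U)$ and every non-empty proper subset of $U$ has positive slack. Initially $U$ is one minimal winning coalition, $\mathbf r$ is arbitrary, and $p$ is the equal split.

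While agents remain, connectivity gives a minimal winning coalition $W$ that meets $U$ and has $Y=W\setminus U\neq\emptyset$. Since $Y$ is a proper subset of $W$, it loses. Let $\sigma\in(0,1)$ be a lower bound on all the positive slacks. Choose positive survival probabilities on $Y$ with sum less than $\sigma$, and put $U'=U\cup Y$. For all $S\subseteq U'$,

$$v^{\mathbf r}(S)<v^{\mathbf r}(S\cap U)+\sigma .$$

Let $\beta=\Pr[R\cap U'=W]>0$. On this event $U'$ wins, while any $S\subseteq U'$ that omits a member of $Y$ loses. So such an $S$ has $v^{\mathbf r}(S)\le v^{\mathbf r}(U')-\beta$. In particular, the increment $v^{\mathbf r}(U')-v^{\mathbf r}(U)$ is at least $\beta$. Divide $\beta/2$ of it equally among $Y$, and add the rest to the payoffs in $U$. A non-empty proper subset $S$ of $U'$ falls into one of three cases.

- If $S\subseteq Y$, it has value zero and a positive payoff.
- If $\emptyset\ne S\cap U\ne U$, it receives at least $v^{\mathbf r}(S\cap U)+\sigma>v^{\mathbf r}(S)$.
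- If $U\subseteq S$, it receives at least $v^{\mathbf r}(U')-\beta/2>v^{\mathbf r}(S)$.

Thus the invariant holds for $U'$. □

### 6.2 Superadditive games

**Theorem 8.** *For every superadditive game $v$ there is $\mathbf r\in(0,1)^n$ such that $v^{\mathbf r}$ has a non-empty core.*

*Proof.* Call $S\subseteq U$ *separable in $U$* if $v(T)=v(T\cap S)+v(T\setminus S)$ for all $T\subseteq U$. Separable sets are closed under complement and intersection, so they are the unions of the blocks of a partition of $U$.

Starting from $U=\emptyset$, we maintain $\mathbf r\in(0,1)^U$ and a vector $p$ under which separable sets have zero slack and all other subsets of $U$ have positive slack. For $U=N$ this is a core imputation.

To add an agent $z$, define for $S\subseteq U$

$$M(S)=E\big[v((R\cap S)\cup\{z\})-v(R\cap S)\big],$$

so that $v^{\mathbf r}(S\cup\{z\})=v^{\mathbf r}(S)+r_zM(S)$. If $S$ is separable and $S\subseteq S'\subseteq U$, then

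$$M(S')-M(S)=E\big[v((R\cap S')\cup\{z\})-v((R\cap S)\cup\{z\})-v(R\cap(S'\setminus S))\big].\tag{6}$$

By superadditivity, the expression inside the expectation is non-negative. Call a block $C$ *active* if $M(U)>M(U\setminus C)$. If $C$ is inactive, then (6) vanishes for $S=U\setminus C$ and $S'=U$. Every value of $R\cap U$ has positive probability, so the expression vanishes identically. Hence $C$ remains separable in $U\cup\{z\}$.

Pay $z$ the amount $r_zM(U)$, which gives $U\cup\{z\}$ zero slack. The slack of $S\cup\{z\}$ is that of $S$ plus $r_z(M(U)-M(S))$. Choose $r_z\in(0,1)$ so small that this is positive for every non-separable $S$. It is also positive when $S$ is separable and omits an active block $C$, because $M(S)\le M(U\setminus C)<M(U)$ by (6).

Finally, transfer a small positive amount from $z$ to one member of each active block. If the amount is small enough, all positive slacks stay positive. Every separable $S\subseteq U$ that contains an active block now has positive slack too. The only remaining coalitions are the unions of inactive blocks and their complements in $U\cup\{z\}$. These are separable in $U\cup\{z\}$ and have zero slack.

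All slacks are thus non-negative, and those of non-separable sets are positive. The slacks of a separable set and its complement sum to zero, so both vanish. This restores the invariant. □

## 7 Conclusions and Related Work

We have shown that when a monotone system produces nothing with a given positive probability, its relative cost of stability is bounded independently of its size, and we have determined the best bound.

The closest earlier work is [3], which introduced the model, and [2], which proved that exact and approximate total balancedness and convexity survive failures. The latter paper also gave a randomized algorithm for the core when the base game is totally balanced. We note that the converse stated in [3, Theorem 3] requires "totally balanced" in place of "convex". Observation 1 of [3] presents a five-edge network that is stabilized by failures and a four-edge network that is not, for one choice of probabilities. Theorem 7 explains the difference: the first game is connected and the second is not.

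Bachrach and Shah [5] found in simulations that failures tend to stabilize weighted voting games. Bachrach, Savani and Shah [4] studied failures in max games, which turn out to be the extremal games in Theorem 4. The cost of stability and its worst-case bounds without failures come from [1].

The information inequality in Lemma 1 is classical. By linear programming duality, Corollary 1 is a special case of Finner's generalization of Hölder's inequality [8]. The relative entropy argument is also used for read-$k$ families by Gavinsky, Lovett, Saks and Srinivasan [9], and Madiman [13] interprets Shearer-type inequalities as statements about cores. To our knowledge, these tools have not previously been applied to reliability games. Our contributions are the resulting tight stability bounds, the algorithm, the reduction from [10], and the existence theorems of Section 6.

Several problems are left open. Theorem 5 takes time polynomial in $1/q$ even for networks, and estimating a very small $q$ to relative accuracy is #BIS-hard [7]. Can the same budget be reached without such an estimate? The survival probabilities in Section 6 may be extremely small and unequal. Which games can be stabilized when all agents are equally reliable?
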